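# The Price of Projecting an Autoregressive Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group interactions are often recorded only through pairwise counts. We determine how much information this projection loses when the data form a time series. Consider a non-uniform AR(1) hypergraph with $p$ nodes, hyperedges of size at most $K$, and expected pairwise counts of order $\mu$. Every transition probability remains identifiable after projection, so the loss is a factor in the sample size. For the largest hyperedges we find this factor, up to constants, at every density. It is bounded until the node degree reaches $p^{(K-1)/(K+1)}$, and it is of order $p^{K-2}\mu^{\lceil K/2\rceil-1}$ once $\mu\ge1$. For dense hypergraphs we obtain the minimax rate at every hyperedge size, and ordinary edges turn out to be the hardest to estimate. For $K\ge4$ and polynomially large $\mu$, we also find the minimax number of projected snapshots needed to recover communities. The main tool is a two-sided description of the Fisher information of the projected series by finitely many cumulants, with constants free of the dimension.

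**MOS subject classification:** 62M10, 05C65, 62C20, 62H30

## 1 Introduction

Meetings, collaborations and group messages involve several participants at once, and hypergraphs are their natural representation. The available data are frequently pairwise. For each pair of nodes one sees how many groups contain both, but not the groups themselves. A standard argument for hypergraph methods is that this projection discards information (Ke et al., 2019).

Zhu and Yao (2025) start from this argument when they extend the autoregressive networks of Jiang et al. (2023) to hypergraphs. Their theory assumes that the hyperedges are observed. However, their school data record only pairwise contacts, and their simulations omit a comparison with the projected network because it is too dense. This leaves open the question behind the model: what can be learnt about higher-order dynamics from the projections, and at what cost?

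Existing theory for projections mainly concerns one static hypergraph. Young et al. (2021) proposed Bayesian reconstruction, and Gaudio and Joshi (2023) studied community recovery from pairwise counts. Bresler et al. (2024, 2025) showed that almost all hyperedges of a random $K$-uniform hypergraph can be reconstructed when the degree exponent is below $(K-1)/(K+1)$, and almost none when it is above. Gong et al. (2025) allowed noise, and Morgan and Guo (2026) extended the positive result to non-uniform hypergraphs. These results do not say what a sequence of projections reveals once reconstruction has become impossible.

Two other lines of work are relevant. Network tomography identifies independent flows from the cumulants of their sums (Vardi, 1996; Lev-Ari et al., 2020), and our identification formula adapts the Möbius inversion of Smith et al. (2020). For Gaussian latent variable models, the information at high noise is governed by low-order moments (Bandeira et al., 2020; Fan et al., 2021; Balanov et al., 2026). There the dimension is fixed and the noise is additive and Gaussian. Here the dimension diverges, the observations are exact integers, and the only noise is the other hyperedges. A lower bound must therefore also exclude procedures that exploit the arithmetic of the counts.

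In this paper we prove matching upper and lower bounds for the projected AR(1) hypergraph. The contributions are as follows.

- When the counts are polynomially large, the Fisher information in every direction is equivalent to a weighted norm of the derivatives of finitely many cumulants (Theorem 1).
- For the largest hyperedges, the minimax risk has three phases as the density varies. The static reconstruction threshold is the first phase boundary (Theorem 2). In the dense regime of Zhu and Yao (2025), we obtain the rate at every hyperedge size (Theorem 3).
- The same factor governs the worst-case cost of community recovery (Theorem 4).

Section 2 treats the general process and Section 3 the block model. The proofs are in the Appendix.

## 2 Projected AR(1) Hypergraph process

### 2.1 Model

Fix $K\ge3$, and put $m=\lceil K/2\rceil$ and $b=\binom K2$. Let $\mathcal E^k$ be the set of $k$-subsets of $\{1,\dots,p\}$, and let $\mathcal E=\bigcup_{k=2}^K\mathcal E^k$.

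**Definition 1.** Let $X_\xi=(X_\xi^t)_{0\le t\le n}$, $\xi\in\mathcal E$, be independent stationary Markov chains on $\{0,1\}$, where $n\geq1$ and
$$P(X_\xi^t=1\mid X_\xi^{t-1}=0)=\alpha_\xi,\qquad P(X_\xi^t=0\mid X_\xi^{t-1}=1)=\beta_\xi .$$
The projected process is $\mathbf W=(W_e^t:e\in\mathcal E^2,\ 0\le t\le n)$, where
$$W_e^t=\sum_{\xi\supseteq e}X_\xi^t .$$

Only $\mathbf W$ is observed. We use the parameter $\theta=(\pi_\xi,\lambda_\xi)_{\xi\in\mathcal E}$, where $\pi_\xi=\alpha_\xi/(\alpha_\xi+\beta_\xi)$ is the stationary probability and $\lambda_\xi=1-\alpha_\xi-\beta_\xi$ is the autocorrelation. The density is described by a number $0<\mu\le p^{K-2}$, which may depend on $p$. Put
$$\rho_k=\min(1,\mu p^{2-k}),\qquad \rho=\rho_K=\mu p^{2-K}.$$
We fix constants $0<l<u<1$, write $\gamma=1-l$, and assume the following throughout.

**C1.** $l\rho_{|\xi|}\le\pi_\xi\le u\rho_{|\xi|}$ and $0\le\lambda_\xi\le\gamma$ for all $\xi\in\mathcal E$.

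Let $\Theta$ be the set of such $\theta$. The expected counts are of order $\mu$ and the expected degrees are of order $p\mu$. For $\mu\le1$ this is the usual sparse scaling, in which all sizes contribute comparably to the degree. For $\mu=p^{K-2}$ it is the parameter space of Zhu and Yao (2025), up to the choice of constants.

Positive constants $c,C$, and those implied by $\asymp$, depend only on quantities declared fixed. They never depend on $p,n,\mu$ or $\theta$. All statements are for $p$ larger than such a constant. The norm $\|\cdot\|$ of a vector or tensor is Euclidean.

### 2.2 Properties

Let $\kappa_j(\pi)$ be the $j$th cumulant of a Bernoulli$(\pi)$ variable. For $A\in\mathcal E$ and $j\ge m$, choose pairs $e_1,\dots,e_j$ with union $A$, allowing repetitions. Define
$$S_{j,\tau}(A)=\operatorname{cum}(W^0_{e_1},\dots,W^0_{e_{j-1}},W^\tau_{e_j}),\qquad \tau=0,1.$$

**Proposition 1.** *(i) For fixed $j$ and any pairs $e_1,\dots,e_j$ whose union has $v$ nodes,*
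$$|\operatorname{cum}(W_{e_1}^{t_1},\dots,W_{e_j}^{t_j})|\le C\mu p^{2-v}\gamma^{\max t_i-\min t_i}.\tag{1}$$
*(ii) For $j\ge m$ and $\xi\in\mathcal E$,*
$$\lambda_\xi^\tau\,\kappa_j(\pi_\xi)=\sum_{A\in\mathcal E:\,A\supseteq\xi}(-1)^{|A|-|\xi|}S_{j,\tau}(A).\tag{2}$$
*In particular, the law of two consecutive projections determines every $\alpha_\xi$ and $\beta_\xi$.*

### 2.3 Fisher information

Call $\omega=(e,t)$ a site. Let $\mathbf K_j$ be the tensor of joint cumulants of $\mathbf W$, indexed by $j$-tuples of sites. For a direction $h=(\dot\pi_\xi,\dot\lambda_\xi)_{\xi\in\mathcal E}$, let $\partial_h$ be the directional derivative in $\theta$. The Fisher information of the projected series is
$$I_\theta(h)=E\{\partial_h\log P_\theta(\mathbf W)\}^2 .$$

**C2.** $\mu\ge p^\nu$ for a fixed $\nu>0$.

**Theorem 1.** *Let C1 and C2 hold, and let $n\le e^{\sqrt p}$. There is a constant integer $J\ge m$ such that, for all $\theta\in\Theta$ and all $h$,*
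$$I_\theta(h)\asymp\sum_{j=1}^J\mu^{-j}\|\partial_h\mathbf K_j\|^2 .\tag{3}$$

**Remark 1.** The likelihood is a sum over all hypergraph sequences with the observed projections, whereas the right side of (3) is explicit. The proof shows that, in every direction, a polynomial of bounded degree in the counts captures a constant fraction of the information.

### 2.4 Estimation

For $\xi\in\mathcal E^k$, define the minimax relative risk
$$\mathcal R_k=\inf_{\widehat\alpha,\widehat\beta}\ \sup_{\theta\in\Theta}E\Big\{\Big(\frac{\widehat\alpha}{\alpha_\xi}-1\Big)^2+\Big(\frac{\widehat\beta}{\beta_\xi}-1\Big)^2\Big\},$$
where the infimum is over functions of $\mathbf W$. If $X_\xi$ were observed, the risk would be of order $\min\{1,1/(n\rho_k)\}$, attained through its sample mean and lag-one product.

We use a method of cumulants. Take $j=m$ if $\mu\ge1$. If $\mu<1$ and $k=K$, take $j=b$ and use all pairs in $\xi$. The estimator has three steps.

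1. Let $\widehat S_{j,\tau}(A)$ be the joint cumulant of the empirical distribution of $(W^t_{e_1},\dots,W^t_{e_{j-1}},W^{t+\tau}_{e_j})$, $0\le t<n$. Substitute it in the right side of (2), and call the result $\widehat G_\tau(\xi)$.
2. Let $\widehat\pi$ minimise $|\kappa_j(\pi)-\widehat G_0(\xi)|$ over $[l\rho_k,u\rho_k]$. Let $\widehat\lambda$ be $\widehat G_1(\xi)/\kappa_j(\widehat\pi)$, truncated to $[0,\gamma]$.
3. Put $\widehat\alpha=\widehat\pi(1-\widehat\lambda)$ and $\widehat\beta=(1-\widehat\pi)(1-\widehat\lambda)$.

The next condition makes step 2 stable. It is used only for upper bounds.

**C3.** $\kappa_m'\ge l$ on $[0,u\rho]$.

Since $\kappa_m'(0)=1$, C3 is automatic when $\rho\to0$. For $K\le4$ and $\rho=1$, it keeps the stationary probabilities below $1/2$.

**Theorem 2.** *Let C1 and C3 hold. For all $n\ge1$ and $0<\mu\le p^{K-2}$,*
$$\mathcal R_K\asymp\min\Big\{1,\frac{\Lambda}{n\rho}\Big\},\qquad \Lambda=1+\frac{\min(\mu^b,\mu^m)}{\rho}.\tag{4}$$
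*The estimator above attains this rate.*

Thus $\Lambda$ projected snapshots are worth one snapshot of the hypergraph. With $\mu_*=p^{-2/(K+1)}$, the three phases are
$$\Lambda\asymp\begin{cases}1,&\mu\le\mu_*,\\ (\mu/\mu_*)^{b-1},&\mu_*\le\mu\le1,\\ p^{K-2}\mu^{m-1},&\mu\ge1.\end{cases}$$
The degree at the first boundary is $p^{(K-1)/(K+1)}$, the threshold of Bresler et al. (2025). The exponent $m$ in the last phase is the least number of pairs that cover a hyperedge of size $K$.

**Theorem 3.** *Let C1 and C3 hold with $\mu=p^{K-2}$. For all $n\ge1$ and $2\le k\le K$,*
$$\mathcal R_k\asymp\min\Big\{1,\frac{p^{\,m(K-2)+K-k}}{n}\Big\}.$$
*The estimator above attains this rate.*

**Remark 2.** For $K=3$, a triple can be estimated consistently if and only if $n/p^2\to\infty$. For an ordinary edge the condition is $n/p^3\to\infty$. With the hypergraph observed, $n\to\infty$ suffices for both. Edges are harder because the contributions of all triples containing them must be subtracted.

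**Remark 3.** Under C2 and $n\le e^{\sqrt p}$, the lower bounds in Theorems 2 and 3 hold even if all $\lambda_\xi$ equal any known value in $[0,\gamma]$. In that range, temporal dependence does not reduce the cost.

## 3 Projected AR(1) Hypergraph Stochastic Blockmodel

### 3.1 Models

Fix $q\ge2$ and $\delta>0$, and let $q$ divide $p$. A membership $\psi$ assigns $p/q$ nodes to each of $q$ communities. Let $d(\psi,\psi')$ be the number of nodes on which two assignments differ, minimised over relabellings.

**Definition 2.** The class $\mathcal B(q,\delta)$ consists of the $\theta\in\Theta$ that satisfy the following for some membership $\psi$.

(a) $(\pi_\xi,\lambda_\xi)$ depends only on the multiset of labels of the nodes in $\xi$.

(b) For any labels $a\ne a'$, there is a multiset $\mathbf c$ of $K-1$ labels with
$$|\pi_{a,\mathbf c}-\pi_{a',\mathbf c}|/\rho+|\lambda_{a,\mathbf c}-\lambda_{a',\mathbf c}|\ge\delta .$$

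The block parameters are unknown. We do not assume assortativity, and communities may differ only in their dynamics.

### 3.2 Estimating community $\psi(\cdot)$

**Theorem 4.** *Let $K\ge4$, let C1–C3 hold, and put $n_*=p^{K-3}\mu^{m-2}\log p$.*

*(i) For every $q$ and $\delta$ there is an estimator such that, if $n\ge Cn_*$,*
$$\sup_{\mathcal B(q,\delta)}P\{d(\widehat\psi,\psi)>0\}\le p^{-2}.$$

*(ii) There are constants $q$ and $\delta$ such that, if $n\le cn_*$, every estimator satisfies*
$$\sup_{\mathcal B(q,\delta)}E\,d(\widehat\psi,\psi)\ge\sqrt p .$$

Note that $n_*\asymp\Lambda\log p/(p^{K-1}\rho)$. Without $\Lambda$ this is the familiar logarithmic degree condition (Dumitriu and Wang, 2023), which one snapshot meets under C2. In the dense regime, $n_*$ is $p\log p$ for $K=4$ and $p^5\log p$ for $K=5$.

**Remark 4.** All our lower bounds also apply to the unweighted projection, which is a function of $\mathbf W$. Their proofs use the presence of hyperedges of sizes two and three. The upper bounds require the counts. The estimator in Theorem 4 uses exhaustive search, and that theorem does not cover $K=3$.

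## Appendix

### A.1 Proof of Proposition 1

Independence and multilinearity give
$$\operatorname{cum}(W_{e_1}^{t_1},\dots,W_{e_j}^{t_j})=\sum_{\xi\supseteq e_1\cup\dots\cup e_j}\operatorname{cum}(X_\xi^{t_1},\dots,X_\xi^{t_j}).\tag{5}$$
Consider one chain, order the times increasingly, and put $z_i=\lambda^{t_{i+1}-t_i}$. Then $E\prod_iX^{t_i}=\pi\prod_{i<j}\{\pi+(1-\pi)z_i\}$, and similarly for subcollections. So the cumulant is a polynomial in $(\pi,z)$, of degree at most $j$ in $\pi$. It vanishes when $\pi=0$. It also vanishes when some $z_i=0$, because the moments then factorise. Hence it is divisible by $\pi z_1\cdots z_{j-1}$, and
$$|\operatorname{cum}(X^{t_1},\dots,X^{t_j})|\le C\pi\gamma^{t_j-t_1},\qquad |\partial_\pi\operatorname{cum}(X^{t_1},\dots,X^{t_j})|\le C\gamma^{t_j-t_1}.\tag{6}$$
Since $\sum_{\xi\supseteq A}\pi_\xi\le C\mu p^{2-|A|}$, (1) follows.

As $E(X^1\mid X^0)=\alpha+\lambda X^0$, (5) gives $S_{j,\tau}(A)=\sum_{\xi\supseteq A}\lambda_\xi^\tau\kappa_j(\pi_\xi)$. Möbius inversion gives (2). The numbers $\kappa_j(\pi)$, $j\ge m$, determine $\log(1-\pi+\pi e^z)$ up to a polynomial. They therefore determine the complex zeros of $1-\pi+\pi e^z$, and hence $\pi$. Since such zeros exist, these cumulants do not all vanish, and (2) also determines $\lambda$. ∎

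### A.2 Proof of Theorem 1

We first prove four lemmas. Wherever $\mu\ge1$ is assumed, note that $\rho\ge p^{2-K}$.

For a bounded random vector $Y=(Y_1,\dots,Y_j)$, its Wick product is
$$H(Y)=\partial_{z_1}\cdots\partial_{z_j}\{e^{\langle z,Y\rangle}/Ee^{\langle z,Y\rangle}\}\big|_{z=0}.$$
We use the diagram formula (Giraitis and Surgailis, 1986). Given several such vectors, called rows, the expectation of the product of their Wick products is $\sum_\Pi\prod_{V\in\Pi}\operatorname{cum}(V)$. The sum is over partitions $\Pi$ of all the entries in which no cell lies within a single row.

**Lemma 1.** *If $\mu\ge1$ and $j$ is fixed, then for any tensor $T$ indexed by $j$-tuples of sites,*
$$E\Big\{\sum T_{\omega_1\dots\omega_j}H(W_{\omega_1},\dots,W_{\omega_j})\Big\}^2\le C\mu^j\|T\|^2 .$$

*Proof.* Each partition in the diagram formula contributes a quadratic form in $T$. Its matrix is the tensor product of at most $j$ matrices, one for each cell, and each cell meets both rows. Fix the sites of a cell in one row, spanning $v_0\ge2$ nodes. At most $Cp^{v-v_0}$ choices of the pairs in the other row bring the total to $v$ nodes. By (1), the absolute row and column sums of the cell's matrix are at most $C\mu$. Its operator norm is therefore at most $C\mu$. ∎

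For a function on an integer lattice, put $\nabla_\omega f(w)=f(w+\mathbf 1_\omega)-f(w)$, and let $\nabla^jf$ be the tensor of all $j$-fold differences. We write $\varepsilon$ for any quantity bounded in absolute value by $Ce^{-cp}$. When $n\le e^{\sqrt p}$, it absorbs fixed powers of $np$.

**Lemma 2.** *Let $\mu\ge1$ and $n\le e^{\sqrt p}$. For fixed $j$, any $\xi\in\mathcal E$ and any bounded $f$,*
$$\|E\{\nabla^jf(\mathbf W)\mid X_\xi\}\|^2\le C\mu^{-j}E\{f(\mathbf W)^2\mid X_\xi\}+\varepsilon\|f\|_\infty^2 .$$

*Proof.* **Step 1: combining independent vectors.** Call an integer random vector $V$ *$B$-smooth* if, for all bounded $f$,
$$\|E\nabla f(V)\|^2\le B\,Ef(V)^2+\varepsilon\|f\|_\infty^2 .$$
Let $V_0,V_1,\dots,V_j$ be independent with sum $V$, and let $V_1,\dots,V_j$ be $B$-smooth with $B\le C$. Then
$$\|E\{\nabla^jf(V)\mid V_0\}\|^2\le B^jE\{f(V)^2\mid V_0\}+\varepsilon\|f\|_\infty^2 .\tag{7}$$
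To see this, fix $V_0$ and apply the definition for $V_1$ to each entry of $E\nabla^{j-1}f(\cdot+V_0+V_2+\dots+V_j)$. Then sum over the entries and use induction.

Also, if $V^0,\dots,V^n$ are independent and $B$-smooth, so is their concatenation. Indeed, let $f_t$ be obtained from $f-Ef$ by integrating out all arguments except the $t$th. Apply the definition to each $f_t$, and use $\sum_tEf_t^2\le\operatorname{Var}f$.

**Step 2: a switching identity.** Let $Z_\eta$ be independent Bernoulli$(\pi_\eta)$ variables. Let $a_\eta\in\{0,1\}^{\mathcal E^2}$ indicate the pairs in $\eta$. For $\mathcal H\subseteq\mathcal E$, put $V=V_{\mathcal H}=\sum_{\eta\in\mathcal H}Z_\eta a_\eta$.

Take a pair $e=\{i,k\}$ and a set $U_e$ of other nodes $v$ such that $ikv$, $iv$ and $kv$ all lie in $\mathcal H$. Let $F_v$ and $G_v$ be the events that $(Z_{ikv},Z_{iv},Z_{kv})$ equals $(1,0,0)$ and $(0,1,1)$ respectively. Put
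$$M_e=\sum_{v\in U_e}\mathbf 1_{G_v},\qquad N_e=\sum_{v\in U_e}\frac{P(G_v)}{P(F_v)}\mathbf 1_{F_v},\qquad R_e=\frac{N_e}{1+M_e}.$$
Switching from $G_v$ to $F_v$ adds $a_e$ to $V$ and lowers $M_e$ by one. On $\{M_e>0\}$, write $1=\sum_v\mathbf 1_{G_v}/M_e$ and switch in each term. This gives
$$E\{f(V+a_e)\mathbf 1(M_e>0)\}=E\{R_ef(V)\}.\tag{8}$$
This identity is in the spirit of McKay and Wormald (1990), and it holds for every $\mu$.

For fixed $c_0>0$, call $\mathcal H$ a *sample* if it contains the elements of $\mathcal E\setminus\{\xi\}$ independently, each with probability at least $c_0$. We prove the following claim for every $c_0$, by induction on $r=0,\dots,K-2$:

> With probability $1-\varepsilon$, a sample $\mathcal H$ is such that $V_{\mathcal H}$ is $C(\mu^{-1}+p^{-r})$-smooth.

**Step 3: the case $r=0$.** By Chernoff's bound, with probability $1-\varepsilon$ we can choose $|U_e|\ge cp$ for all $e$. Fix such an $\mathcal H$. Here $P(G_v)\asymp1$ and $P(F_v)\asymp\rho_3\ge1/p$. Hence $EM_e\asymp p$ and $P(M_e<EM_e/2)=\varepsilon$. Put
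$$\widetilde R_e=N_e/\{1+\max(M_e,EM_e/2)\}.$$
Since $N_e\le Cp^2$, (8) gives $E\widetilde R_e=1+\varepsilon$ and
$$E\nabla_ef(V)=\operatorname{Cov}\{\widetilde R_e,f(V)\}+\varepsilon\|f\|_\infty .$$
By duality it suffices to prove $\operatorname{Var}(\sum_ex_e\widetilde R_e)\le C\|x\|^2$ for all $x$.

The Efron–Stein inequality bounds this variance by $\sum_\eta\pi_\eta E(\sum_ex_e\partial_\eta\widetilde R_e)^2$, where $\partial_\eta$ is the difference between $Z_\eta=1$ and $Z_\eta=0$. Put $Y_{ik}=(1+\sum_vZ_{ikv})/(p\rho_3)$, so that $EY_{ik}^2\le C$. Changing one variable changes the reciprocal of the denominator of $\widetilde R_{ik}$ by at most $C/p^2$. Therefore
$$|\partial_{ikv}\widetilde R_{ik}|\le\frac{C}{p\rho_3}+\frac{CY_{ik}}p,\qquad |\partial_{iv}\widetilde R_{ik}|\le\frac{CZ_{ikv}}{p\rho_3}+\frac{CY_{ik}}p .$$
A triple affects at most three of the $\widetilde R_e$, so the triples contribute at most $C\|x\|^2/(p\rho_3)\le C\|x\|^2$.

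The pair $iv$ affects only terms of the form $\widetilde R_{ik}$ or $\widetilde R_{vk}$. The $Z_{ikv}$ are independent over $k$, so
$$E\Big(\sum_k|x_{ik}\,\partial_{iv}\widetilde R_{ik}|\Big)^2\le\frac{C\sum_kx_{ik}^2}{p^2\rho_3}+\frac{C(\sum_k|x_{ik}|)^2}{p^2}\le\frac Cp\sum_kx_{ik}^2 .$$
Summing over $i$ and $v$ proves the case $r=0$.

**Step 4: the induction step.** Split $\mathcal H$ at random into samples $\mathcal H_0,\dots,\mathcal H_b$, with corresponding vectors $V_0,\dots,V_b$. With probability $1-\varepsilon$, the vectors $V_1,\dots,V_b$ are $B$-smooth for $B=C(\mu^{-1}+p^{-r})$, and
$$\sum_{\eta\in\mathcal H_0\cap\mathcal E^K}a_\eta a_\eta^\top\succeq cp^{K-2}\mathbf I .\tag{9}$$
To check (9), let $\mathbf N$ be the node–pair incidence matrix. Comparing entries gives
$$\sum_{\eta\in\mathcal E^K}a_\eta a_\eta^\top=\binom{p-4}{K-2}\mathbf I+\binom{p-4}{K-3}\mathbf N^\top\mathbf N+\binom{p-4}{K-4}\mathbf 1\mathbf 1^\top .$$
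So the mean of the left side of (9) has least eigenvalue $s\ge cp^{K-2}$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$, whose mean has least eigenvalue $s$, has least eigenvalue below $s/2$ with probability at most $De^{-s/(8b)}$. This proves (9).

Fix such sets, and omit the terms $\varepsilon\|f\|_\infty^2$ for the rest of this step. Put $g(v)=Ef(v+V_1+\dots+V_b)$, evaluated below at $V_0$. By (7) and Jensen's inequality,
$$Eg^2\le Ef^2,\qquad E\|\nabla^ig\|^2\le CB\,Ef^2\quad(1\le i\le b).\tag{10}$$
For $\eta\in\mathcal H_0\cap\mathcal E^K$, put $D_\eta g(v)=g(v+a_\eta)-g(v)$. Then $D_\eta=\sum_F\nabla_F$, where $F$ runs over nonempty sets of pairs in $\eta$ and $\nabla_F=\prod_{e\in F}\nabla_e$.

For any function $G$ of $V_0$, we have $\operatorname{Cov}(Z_\eta,G)=\pi_\eta(1-\pi_\eta)E(D_\eta G\mid Z_\eta=0)$. Hence
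$$ED_\eta g=\frac{\operatorname{Cov}(Z_\eta,\ g+\pi_\eta D_\eta g)}{\pi_\eta(1-\pi_\eta)} .$$
The standardised $Z_\eta$ are orthonormal. Bessel's inequality, applied to $g$ and to each $\nabla_Fg$, together with (10) gives
$$\sum_\eta(ED_\eta g)^2\le C\rho^{-1}Ef^2 .$$

Let $y=E\nabla g=E\nabla f(V_{\mathcal H})$. Then $\langle a_\eta,y\rangle=ED_\eta g-\sum_{|F|\ge2}E\nabla_Fg$. A set of two or more pairs spans at least three nodes, so it lies in at most $p^{K-3}$ of the sets $\eta$. By (9) and (10),
$$cp^{K-2}\|y\|^2\le\sum_\eta\langle a_\eta,y\rangle^2\le C(\rho^{-1}+p^{K-3}B)Ef^2 .$$
Thus $V_{\mathcal H}$ is $C(\mu^{-1}+B/p)$-smooth, which completes the induction. Taking $r=K-2$ gives $C/\mu$-smoothness.

**Step 5: time dependence.** Each chain can be generated as follows. At each time it is refreshed with probability $1-\lambda_\eta\ge l$, taking an independent Bernoulli$(\pi_\eta)$ value. Otherwise it keeps its value. Times $0$ and $n+1$ count as refreshes. Call $(\eta,t)$ isolated if $\eta$ is refreshed at both $t$ and $t+1$. The value drawn there affects only time $t$.

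Give the hyperedges other than $\xi$ independent uniform colours from $\{1,\dots,j\}$. Condition on $X_\xi$, the colours, the refresh times and all values drawn at non-isolated positions. For each colour and time, the isolated hyperedges form a sample with $c_0=l^2/j$, independent of $X_\xi$.

By the claim and Step 1, outside an event of probability $\varepsilon$, the conditional law of $\mathbf W$ is that of a constant plus $j$ independent $C/\mu$-smooth vectors. Apply (7) and then Jensen's inequality. ∎

The next lemma is a discrete Markov version of the cumulant expansion of Barbour (1986). Put $|h_\xi|=|\dot\pi_\xi|+|\dot\lambda_\xi|$ and
$$r_\xi=\begin{cases}|h_\xi|,&\text{if }\lambda_\xi=\dot\lambda_\xi=0,\\ |h_\xi|/\sqrt\rho,&\text{otherwise.}\end{cases}$$
For a function $g$ on $\mathbb Z^{n+1}$, let $D_tg$ be its forward difference in coordinate $t$. For a sequence $\mathbf t$ of $|\mathbf t|$ times, let $D_{\mathbf t}$ be the corresponding product.

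**Lemma 3.** *Let $\phi$ be the score of the chain $X=X_\xi$ in direction $h$, and fix $J\ge1$. There are functions $\phi_{\mathbf t}$ of $X$, with $\sum_{\mathbf t}E\phi_{\mathbf t}^2\le Cnr_\xi^2$, such that for every $g$,*
$$E\{\phi g(X)\}=\sum_{1\le|\mathbf t|\le J}E\phi_{\mathbf t}\cdot ED_{\mathbf t}g(X)+\sum_{|\mathbf t|=J+1}E\{\phi_{\mathbf t}D_{\mathbf t}g(X)\}.$$

*Proof.* Put $\sigma_s^2=\operatorname{Var}(X^s\mid X^{<s})$ and
$$\Delta_sg=E(g\mid X^{<s},X^s=1)-E(g\mid X^{<s},X^s=0).$$
For any function $\chi$ of $X$, the martingale decomposition gives $\operatorname{Cov}(\chi,g)=\sum_sE(\sigma_s^2\Delta_s\chi\,\Delta_sg)$.

Changing $X^s$ changes both an argument of $g$ and the law of $X^{s+1}$. Separating these effects gives
$$\Delta_sg(x^{<s})=E(D_sg\mid x^{<s},X^s=0)+\lambda\,\Delta_{s+1}g(x^{<s},1),$$
where the last term is absent for $s=n$. Let $B_{st}=\{X^s=\dots=X^{t-1}=1,\ X^t=0\}$. Iterating the recursion yields
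$$E(\chi g)=E\chi\,Eg+\sum_{s\le t}E(\chi_{st}D_tg),\qquad \chi_{st}=\frac{\lambda^{t-s}\sigma_s^2\,\Delta_s\chi\,\mathbf 1_{B_{st}}}{P(B_{st}\mid X^{<s})}.\tag{11}$$

We bound $\chi_{st}$ in two norms. The quantity $\sigma_s^2$ is at most the conditional probability of either value of $X^s$. Also $\lambda\le1-\beta$ and $\beta\ge l(1-u)$. Hence $\|\chi_{st}\|_\infty\le C\|\chi\|_\infty$.

Suppose that $\chi$ depends only on the times in an interval $\mathcal I$ with left endpoint $a$. Then $\chi_{st}=0$ when $s$ lies to the right of $\mathcal I$. For every $s$ we have $\sigma_s^2\Delta_s\chi=\operatorname{Cov}(\chi,X^s\mid X^{<s})$. For $s<a$ we also have
$$\Delta_s\chi=\lambda^{a-s}\frac{\operatorname{Cov}(\chi,X^a)}{\pi(1-\pi)},\qquad E\sigma_s^2\le\pi(1-\pi).$$
It follows that
$$E|\chi_{st}|\le\gamma^{t-s+(a-s)_+}E|\chi|\le C\gamma^{|\mathcal I'|-|\mathcal I|}E|\chi| .$$
Here $\mathcal I'$ is the smallest interval containing $\mathcal I$, $(s-1)_+$ and $t$, and $\chi_{st}$ depends only on the times in $\mathcal I'$.

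The score is a sum of $n+1$ centred terms $\chi$, one for the initial state and one for each transition. All transition probabilities are at least $c\rho$, so each term has $E|\chi|\le C|h_\xi|$ and $\|\chi\|_\infty\le C|h_\xi|/\rho$. Apply (11) to each term $J+1$ times, and collect the coefficients of $D_{\mathbf t}g$ into $\phi_{\mathbf t}$. This gives the stated identity.

Since $E\chi^2\le E|\chi|\,\|\chi\|_\infty$, a summand of $\phi_{\mathbf t}$ with final interval $\mathcal I'$ has $L^2$ norm at most $Cr_\xi\gamma^{|\mathcal I'|/2}$. There are at most $|\mathcal I'|^{J+2}$ such summands, and $\mathcal I'$ contains $\mathbf t$. Therefore
$$(E\phi_{\mathbf t}^2)^{1/2}\le Cr_\xi\gamma^{(\max\mathbf t-\min\mathbf t)/4},$$
and summation over $\mathbf t$ gives the bound.

If $\lambda=\dot\lambda=0$, the first application of (11) gives only the terms $\dot\pi\mathbf 1(X^t=0)/(1-\pi)$. These are bounded by $C|h_\xi|$. Starting the iteration from them justifies the smaller value of $r_\xi$. ∎

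**Lemma 4.** *Let $\mu\ge1$ and $n\le e^{\sqrt p}$. For fixed $J\ge1$, we have $I_\theta(h)\le C\mathcal A^2$, where*
$$\mathcal A^2=\sum_{j=1}^J\mu^{-j}\|\partial_h\mathbf K_j\|^2+n\mu^{-J-1}\Big(\sum_\xi r_\xi\Big)^2 .$$

*Proof.* The derivative $\partial_hEf(\mathbf W)$ is the sum over $\xi$ of the expectation of $f(\mathbf W)$ times the score of $X_\xi$. Apply Lemma 3 to each term, conditionally on the other chains. The operator $D_t$ then acts on $f$ as $\prod_{e\subseteq\xi}(1+\nabla_{(e,t)})-1$. Expanding these products gives
$$\partial_hEf(\mathbf W)=\sum_{j=1}^J\langle Q_j,E\nabla^jf(\mathbf W)\rangle+\operatorname{Rem}(f).\tag{12}$$
The $Q_j$ are symmetric tensors that do not depend on $f$, and $\operatorname{Rem}$ collects all terms with more than $J$ differences.

To identify $Q_j$, take $f(w)=\prod_\omega(1+y_\omega)^{w_\omega}$, for which $\nabla_\omega f=y_\omega f$. Divide (12) by $Ef$ and let $y\to0$. With the logarithm taken entrywise,
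$$\sum_{j\le J}\langle Q_j,y^{\otimes j}\rangle=\sum_{i\le J}\frac1{i!}\langle\partial_h\mathbf K_i,\{\log(1+y)\}^{\otimes i}\rangle+O(\|y\|^{J+1}).$$
So $Q_j$ is a bounded linear combination of tensors obtained from $\partial_h\mathbf K_i$, $i\le j$, by repeating indices and symmetrising. Neither operation increases the norm, and hence $\|Q_j\|\le C\sum_{i\le j}\|\partial_h\mathbf K_i\|$.

The contribution of $\xi$ to $\operatorname{Rem}(f)$ consists of boundedly many sums $\sum_{\mathbf t}E(\chi_{\mathbf t}\nabla_{\boldsymbol\omega(\mathbf t)}f)$. In each, $\chi_{\mathbf t}$ is $\phi_{\mathbf t}$ or its mean, and $\boldsymbol\omega$ is an injection into the $i$-tuples of sites for some bounded $i>J$. Condition on $X_\xi$, and use the Cauchy–Schwarz inequality with Lemmas 2 and 3. Each sum is at most
$$C\sqrt n\,r_\xi\{\mu^{-(J+1)/2}(Ef^2)^{1/2}+\varepsilon\|f\|_\infty\}.$$
Lemma 2 also bounds the main terms of (12). Since $\mu\ge1$, we obtain
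$$|\partial_hEf(\mathbf W)|\le C\mathcal A\{(Ef^2)^{1/2}+\varepsilon\|f\|_\infty\}.$$

Now let $f$ be the score of $\mathbf W$ at $\theta$, extended by zero outside the support. Then $\partial_hEf=Ef^2=I_\theta(h)$. This score is a conditional expectation of the score of the full hypergraph, so
$$\|f\|_\infty\le Cn\sum_\xi|h_\xi|/\rho\le(np)^C\mathcal A .$$
Thus $I_\theta(h)\le C\mathcal A\{I_\theta(h)^{1/2}+\mathcal A\}$, and the lemma follows. ∎

**Proof of Theorem 1.** For the lower bound, let $f$ be the polynomial in Lemma 1 with $T=\partial_h\mathbf K_j$, with all its coefficients frozen at $\theta$. The definition of the Wick product gives $\partial_hEf=\|T\|^2$. The Cauchy–Schwarz inequality gives $\|T\|^4\le I_\theta(h)Ef^2$. By Lemma 1, $I_\theta(h)\ge c\mu^{-j}\|\partial_h\mathbf K_j\|^2$ for every fixed $j$.

For the upper bound we absorb the last term of $\mathcal A^2$. Recall that $\kappa_{j+1}=\pi(1-\pi)\kappa_j'$ and $\kappa_j'(0)=1$. As in A.1, at each $\pi\in[0,u]$ some $\kappa_j'$ with $j\ge m$ is nonzero. By compactness there is a constant $J_0$ such that $\max_{m\le j<J_0}|\kappa_j'|\ge c$ on $[0,u]$. Now
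$$\partial_h\kappa_j=\kappa_j'\dot\pi,\qquad \partial_h(\lambda\kappa_{j+1})-\lambda\,\partial_h\kappa_{j+1}=\pi(1-\pi)\kappa_j'\dot\lambda .$$
Combine these identities with (2) and the Cauchy–Schwarz inequality. Each $S_{j,\tau}(A)$ occurs at least $n$ times in $\mathbf K_j$, so
$$n|h_\xi|^2\le Cp^K\rho^{-2}\sum_{j\le J_0}\|\partial_h\mathbf K_j\|^2 .$$
Consequently
$$n\Big(\sum_\xi r_\xi\Big)^2\le Cp^{6K}\mu^{J_0}\sum_{j\le J_0}\mu^{-j}\|\partial_h\mathbf K_j\|^2 .$$
Under C2, Lemma 4 with any $J\ge J_0+6K/\nu$ proves (3). ∎

### A.3 Proof of Theorem 2

When $K$ is even, $m$ pairs covering a $K$-set are disjoint. When $K$ is odd, exactly two of them meet, and we list those two first.

**Lemma 5.** *Let $\Delta=\sum_AT_A\{\widehat S_{j,\tau}(A)-S_{j,\tau}(A)\}$.*

*(i) If $\mu\ge1$ and $j=m$, then $E\Delta^2\le C\mu^m\{\|T\|^2/n+(\sum_A|T_A|)^2/n^2\}$.*

*(ii) If in addition $T$ is supported on $\mathcal E^K$, and either $K$ is even or $n\ge p$, then $E\Delta^2\le C\mu^m\|T\|^2/n$.*

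*(iii) If $\mu\le1$, $j=b$, and $T$ is the indicator of one $K$-set, then $E\Delta^2\le C(\mu^b+\rho)/n$.*

*Proof.* Expand the logarithm of the ratio of the empirical to the true moment generating function. This gives
$$\widehat S-S=\sum_{\mathcal P}(-1)^{r-1}(r-1)!\prod_{B\in\mathcal P}\overline H_B .$$
Here $\mathcal P$ runs over partitions of $\{1,\dots,j\}$, $r=|\mathcal P|$, and $\overline H_B$ is the time average of the Wick product of the coordinates in $B$.

Fix $\mathcal P$ and square its contribution to $\Delta$. The diagram formula applies with $2r$ rows, $r$ for a set $A$ and $r$ for a set $A'$, each row with its own time index. The cells link the rows into at most $r$ connected components. By (1), the sum over times costs at most $Cn^r$. Each diagram $\Pi$ therefore contributes at most
$$Cn^{-r}\sum_{A,A'}|T_AT_{A'}|\prod_{V\in\Pi}\mu p^{2-v(V)},\tag{13}$$
where $v(V)$ is the number of nodes spanned by the cell $V$. There are at most $j$ cells.

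(i) For $r=1$, use the argument of Lemma 1. For $r\ge2$, bound the product in (13) by $\mu^m$.

(ii) Again regard (13) as a quadratic form dominated by a tensor product over cells. A cell meeting both copies has operator norm at most $C\mu$. A cell within one copy spans a prescribed number $v$ of nodes, and gives a vector of norm at most $C\mu p^{2-v/2}$. Here $v\ge4$, unless $K$ is odd and the cell consists of the two pairs that meet. That exception costs a factor $\sqrt p$, occurs at most once in each copy, and requires $r\ge2$. It is absorbed when $n\ge p$.

(iii) We count as in the clique-cover bounds of Bresler et al. (2024). Cells that miss the first copy have weight at most one. The remaining cells, say $i$ of them, partition the $b$ pairs of that copy. A part with $s$ pairs on $v\le K$ nodes satisfies
$$s-1\le\binom v2-1\le(v-2)(K+1)/2 .$$
Its cell has weight at most $\mu\mu_*^{s-1}$. The product is at most $\mu^i\mu_*^{b-i}\le\mu^b+\mu\mu_*^{b-1}=\mu^b+\rho$. ∎

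**Upper bound.** We have $\kappa_j'\ge c$ on $[0,u\rho]$. This follows from C3 when $\mu\ge1$, and from $\rho\le1/p$ otherwise. So the loss is at most
$$C\min\Big[1,\ \rho^{-2}\sum_{\tau=0,1}\{\widehat G_\tau(\xi)-\lambda_\xi^\tau\kappa_j(\pi_\xi)\}^2\Big].\tag{14}$$
For $|\xi|=K$, the sum in (2) has one term. Parts (i) and (iii) of Lemma 5 give the upper bound in (4).

**Reduction of the lower bound.** Along a curve $\theta(s)$ in $\Theta$, the Hellinger distance between two points is at most $\frac12\int I_{\theta(s)}(\dot\theta)^{1/2}ds$. Suppose that, on an interval of fixed length, $\lambda_\xi$ is constant, $|\dot\pi_\xi|\asymp\rho_k$, and the information is at most $\overline I$. Le Cam's two-point method (Tsybakov, 2009, Chapter 2) then gives
$$\mathcal R_k\ge c\min(1,1/\overline I).\tag{15}$$
When all $\lambda_\eta=0$ the snapshots are independent. A bound on the information for $n=1$ then extends to every $n$, with a factor $n$.

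**Lower bound for $\mu\ge1$.** Call a curve *$J$-balanced* if all $\lambda_\eta$ equal one constant, and $\sum_{\eta\supseteq A}\pi_\eta(s)^d$ is constant whenever $2\le|A|<K$ and $1\le d\le J$.

By A.1, a cumulant of order $j\le J$ can vary along such a curve only if its pairs span exactly $K$ nodes. Thus $\partial_s\mathbf K_j=0$ for $j\le\min(J,m-1)$. For $m\le j\le J$, (6) gives $\|\partial_s\mathbf K_j\|^2\le Cn\sum_{\eta\in\mathcal E^K}\dot\pi_\eta^2$. In particular, under the conditions of Theorem 1 and with its $J$,
$$I_{\theta(s)}(\dot\theta)\le Cn\mu^{-m}\sum_{\eta\in\mathcal E^K}\dot\pi_\eta^2 .\tag{16}$$

The following *phase model* supplies balanced curves. It is a continuous analogue of the null designs of Graver and Jurkat (1973). Take disjoint node sets $\mathcal V_1,\dots,\mathcal V_K$, each divided into groups of $J+1$ nodes. Give the nodes of each group equally spaced phases $\varphi_v$ on the circle. If $\eta$ has one node in each $\mathcal V_i$, put
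$$\pi_\eta=\rho\Big\{\frac{u+l}2+\frac{u-l}2\cos\Big(\sum_{v\in\eta}\varphi_v\Big)\Big\}.$$
For all other $\eta$, put $\pi_\eta=\rho_{|\eta|}(u+l)/2$.

A set $A$ with $|A|<K$ misses some $\mathcal V_i$. For $d\le J$, summing $\pi_\eta^d$ over the node in $\mathcal V_i$ removes every nonconstant harmonic. Hence rotating one group traces a $J$-balanced curve.

Use one group in each $\mathcal V_i$, and let $\xi$ have one node in each. Rotate over an interval on which $|\dot\pi_\xi|\asymp\rho$. Take $J=m-1$ and all $\lambda_\eta=0$. Only $m^K$ hyperedges move, so Lemma 4 and independence give $\overline I\le Cn\mu^{-m}\rho^2$. Now (15) gives (4). The same construction, with (16) in place of Lemma 4, proves Remark 3 for Theorem 2.

**Lower bound for $\mu<1$.** Take all $\lambda_\eta=0$ and vary only $\pi_\xi$. Let $f$ be the score for $\pi_\xi$ from one projected snapshot, extended by zero, and put $I_1=Ef^2$. Comparison with observing $X_\xi^0$ gives $I_1\le C/\rho$ and $\|f\|_\infty\le C/\rho$. If $V$ is the projection of all hyperedges other than $\xi$, then
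$$I_1=Ef(V+a_\xi)-Ef(V),\qquad Ef(V)^2\le I_1/(1-\pi_\xi).$$

For the $b$ pairs $e\subseteq\xi$, choose disjoint sets $U_e$ outside $\xi$, each of size at least $cp$. The corresponding switchings use disjoint variables. Here $P(F_v)\asymp\mu/p$ and $P(G_v)\asymp\mu^2$. For any sum $M$ of independent Bernoulli variables,
$$E(1+M)^{-2}\le2\int_0^1y\,E(1-y)^Mdy\le2/(EM)^2 .$$
Expanding $N_e^2$ therefore gives
$$ER_e^2\le\frac C{(p\mu^2)^2}\Big[\sum_v\frac{P(G_v)^2}{P(F_v)}+\Big\{\sum_vP(G_v)\Big\}^2\Big]\le\frac C\mu .$$
Apply (8) once for each pair. Since $P(M_e=0)\le e^{-cp\mu^2}$,
$$I_1\le C\mu^{-b/2}I_1^{1/2}+Ce^{-cp\mu^2}/\rho .$$
The last term is at most $C(p\mu^2)^{2-K}/\rho=C\mu^{3-2K}\le C\mu^{-b}$, because $b\ge2K-3$. Hence $I_1\le C\min(\mu^{-b},\rho^{-1})$. Taking $\dot\pi_\xi=\rho$ in (15) completes the proof. ∎

### A.4 Proof of Theorem 3

Here every $\rho_k=1$, and the sum in (2) has $O(p^{K-k})$ terms. If $n\ge p^{K-k}$, Lemma 5(i) and (14) bound the risk by $C\mu^mp^{K-k}/n$. Otherwise the trivial bound in (14) suffices.

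The lower bound follows from (15), (16) and the next lemma. Take $\lambda=0$ to cover all $n$, or a general common $\lambda$ to obtain Remark 3.

**Lemma 6.** *Let $\mu=p^{K-2}$ and $\xi\in\mathcal E^k$, and fix $J$. There is a $J$-balanced curve in $\Theta$, defined on an interval of fixed length, with $\dot\pi_\xi=1$ and $\sum_{\eta\in\mathcal E^K}\dot\pi_\eta^2\le Cp^{k-K}$.*

*Proof.* We solve the problem on a bounded set of nodes and then replicate it. Let $U$ consist of $\xi$ and $L$ extra nodes. Colour the subsets of $U$ of sizes $2,\dots,K$ with $J$ colours so that the following holds. For each colour and each $B_0\subset U$ with $2\le|B_0|<K$, there is an extra node $v\notin B_0$ such that all sets $B\cup\{v\}$, $\emptyset\ne B\subseteq B_0$, have that colour. A uniform random colouring fails with probability at most $J(k+L)^K(1-J^{-2^K})^{L-K}$. This is less than one for a large constant $L$.

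For each colour, consider the linear map
$$(x_\zeta)\longmapsto\Big(\sum_{\zeta\supseteq B}x_\zeta\Big)_{2\le|B|<K},\tag{17}$$
where $\zeta\ne\xi$ ranges over sets of that colour. We claim that it is onto. Otherwise there is a nonzero $(y_B)_{2\le|B|<K}$ such that $Y(\zeta)=\sum_{B\subseteq\zeta}y_B$ vanishes on all these $\zeta$. Note that $Y$ also vanishes on singletons. Choose a largest $B_0$ with $y_{B_0}\ne0$, and choose $v$ as above. Then
$$0=\sum_{B\subseteq B_0}(-1)^{|B_0|-|B|}Y(B\cup\{v\})=y_{B_0},$$
a contradiction.

Assign distinct values in $(l,u)$ to the colours, and let $w_\zeta$ be the value for $\zeta$. Replace each extra node by $N=\lfloor(p-k)/L\rfloor$ copies. A set $\zeta$ then has $N^{o(\zeta)}$ copies, where $o(\zeta)=|\zeta\setminus\xi|$. Give each copy the probability $w_\zeta+x_\zeta N^{-o(\zeta)}$, and hold all other hyperedges fixed.

If $A\in\mathcal E$ is not a copy of a subset of $U$, no moving hyperedge contains it. If $A$ is a copy of $B$, the change in $\sum_{\eta\supseteq A}\pi_\eta^d$ from $x=0$ is $N^{-o(B)}\Phi_{B,d}(x,1/N)$, where
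$$\Phi_{B,d}(x,z)=\sum_{\zeta\supseteq B}z^{-o(\zeta)}\{(w_\zeta+z^{o(\zeta)}x_\zeta)^d-w_\zeta^d\}.$$
The map $\Phi=(\Phi_{B,d})_{2\le|B|<K,\ d\le J}$ is a polynomial in $(x,z)$ that does not depend on $p$, and $\Phi(0,z)=0$. Its derivative in $x$ at the origin is
$$x\longmapsto\Big(d\sum_{\zeta\supseteq B}w_\zeta^{d-1}x_\zeta\Big)_{B,d}.$$
By (17) and the invertibility of a Vandermonde matrix, this derivative is onto even without the variable $x_\xi$.

The implicit function theorem gives a smooth solution $x(s,z)$ of $\Phi=0$ near the origin, with $x_\xi=s$, $x(0,0)=0$ and bounded derivatives. Put $z=1/N$. For $s$ in a small fixed interval, the resulting curve lies in $\Theta$ and is $J$-balanced. Every $K$-set $\zeta$ has $o(\zeta)\ge K-k$, so
$$\sum_{\eta\in\mathcal E^K}\dot\pi_\eta^2\le C\sum_{|\zeta|=K}N^{-o(\zeta)}\le Cp^{k-K}.\qquad∎$$

### A.5 Proof of Theorem 4

**Part (i).** We use a tournament of tests, following Birgé (1983). For $\xi\in\mathcal E^K$ and $\tau=0,1$, put $\Gamma_{\xi,\tau}=\lambda_\xi^\tau\kappa_m(\pi_\xi)/\rho$. These entries are bounded.

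A candidate is a membership $\psi'$ together with an array $\Gamma'$ of the corresponding block form, whose values lie on a bounded grid of mesh $p^{-K}$. Rounding $\Gamma$ gives a candidate $(\psi,\Gamma^*)$ with $\|\Gamma^*-\Gamma\|\le1$. We first show that every candidate satisfies
$$\|\Gamma'-\Gamma^*\|^2\ge r_0^2\,d(\psi',\psi),\qquad r_0^2=cp^{K-1}.\tag{18}$$

Suppose that nodes $v,w$ share a $\psi'$-label but not a $\psi$-label. By Definition 2 and C3, the entries of $\Gamma^*$ at $S\cup\{v\}$ and $S\cup\{w\}$ differ by at least $c$ for at least $cp^{K-1}$ sets $S$. The corresponding entries of $\Gamma'$ agree. So for $v$ or for $w$, the entries of $\Gamma'-\Gamma^*$ involving that node have squared norm at least $cp^{K-1}$. Call any such node bad. There are at most $C\|\Gamma'-\Gamma^*\|^2/p^{K-1}$ bad nodes.

On the other nodes, the $\psi$-label is a function of the $\psi'$-label. If fewer than $p/q$ nodes are bad, this function is onto and hence a permutation. In either case $d(\psi',\psi)$ is at most $q$ times the number of bad nodes. This proves (18).

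Put $\sigma^2=\mu^m/\rho^2$. Two candidates whose arrays are at distance $r\ge r_0$ play the following match. Divide the series into stretches of $n_0=\lceil C_1\sigma^2/r^2\rceil$ transitions, separated by gaps of a fixed length $g$. In each stretch compute $\widehat\Gamma=\widehat S_{m,\tau}/\rho$, and vote for the nearer candidate. A strict majority wins.

Since $r^2\le Cp^K$, we have $\sigma^2/r^2\ge cp^{K-4}$. Thus $n_0\asymp\sigma^2/r^2$, and $n_0\ge p$ for odd $K\ge5$ when $C_1$ is large. If $n\ge Cn_*$, the number of stretches is $M\ge cnr^2/\sigma^2$.

In a match against $\Gamma'$, a stretch that does not vote for $\Gamma^*$ has
$$\langle\widehat\Gamma-\Gamma,\ (\Gamma'-\Gamma^*)/r\rangle\ge r/2-1 .$$
By Lemma 5(ii) and Chebyshev's inequality, this has probability at most $32^{-2}$ for large $C_1$.

To handle dependence, let $\mathsf P$ be the transition operator of the full chain $\mathbf X^t=(X_\xi^t)_\xi$ on $L^2$ of its stationary law. It is self-adjoint with eigenvalues that are products of the $\lambda_\xi$, so its norm on centred functions is at most $\gamma$. Put
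$$\mathsf Qf(x)=E\{\mathbf 1(\text{wrong vote})f(\mathbf X^{n_0})\mid\mathbf X^0=x\}.$$
This is a contraction, and $\|\mathsf Q1\|_{L^2}\le1/32$. Choose $g$ with $\gamma^g\le1/32$. Then $\mathsf Q\mathsf P^{g'}$ has operator norm at most $1/16$ for all $g'\ge g$. So any specified $i$ stretches all vote wrongly with probability at most $16^{-i}$. Hence $\Gamma^*$ fails to win the match with probability at most $2^M16^{-M/2}=2^{-M}$.

By (18), at most $p^{Ci}$ candidates have $i\le\|\Gamma'-\Gamma^*\|^2/r_0^2<i+1$, for each integer $i\ge1$. Also $\sigma^2/r_0^2\asymp n_*/\log p$. The probability that $\Gamma^*$ fails to win some match is therefore at most
$$\sum_{i\ge1}p^{Ci}p^{-cin/n_*}\le p^{-2}$$
when $n/n_*$ exceeds a large constant. Output any candidate that wins all its matches. If $\Gamma^*$ does so, the output is at distance less than $r_0$ from it, and (18) gives $d(\widehat\psi,\psi)=0$.

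**Part (ii).** Take $J$ from Theorem 1, and put $q=K(J+1)$ and all $\lambda_\eta=0$. Use the phase model of A.3 with $|\mathcal V_i|=p/K$, where all phases are multiples of $1/(J+1)$ of a full turn. A community consists of the nodes in one $\mathcal V_i$ with one phase.

Given a label, complete it by labels from the other $K-1$ parts with total phase zero. This gives the probability $u\rho$. Replacing the given label by any other lowers the probability by at least $c\rho$. So the model lies in $\mathcal B(q,\delta)$ for a constant $\delta$.

Select $M=\lfloor p/(4q)\rfloor$ groups in $\mathcal V_1$. For $z\in\{0,1\}^M$, obtain $\psi_z$ by rotating the $i$th group one step whenever $z_i=1$. Any two of these memberships agree on at least three quarters of each community. Hence $d(\psi_z,\psi_{z'})$ is $J+1$ times the Hamming distance between $z$ and $z'$.

Neighbouring vertices of the cube are joined by a $J$-balanced curve along which $O(p^{K-1})$ hyperedges move. By (16), the information in one snapshot along this curve is at most
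$$C\mu^{-m}\rho^2p^{K-1}=C\log p/n_*=o(1).$$
By independence over time, the Hellinger affinity of the two full experiments is at least $p^{-Cn/n_*}$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12 and Lemma 2.3) bounds the maximal expected Hamming loss from below by $M/4$ times the least squared affinity between neighbours. Replacing an estimator by its nearest $\psi_z$ at most doubles its loss. Therefore
$$\max_zE\,d(\widehat\psi,\psi_z)\ge cp^{1-Cn/n_*}\ge\sqrt p$$
when $n/n_*$ is below a small constant. ∎
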